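# On the Proportion of Models for Which Exponential Twisting Is Asymptotically Efficient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Exponential twisting is asymptotically efficient for convex rare events, but it can fail for non-convex ones. We ask how often it fails. We fix an event in $\mathbb R^d$ and let the model range over an exponential family whose limiting logarithmic moment generating function is finite and $C^2$, with positive definite Hessian. Sets of models are measured by Lebesgue measure on the natural parameter.

Suppose that the event is the closure of its interior and that its complement is relatively compact in the set of attainable means. Among the models under which the event is rare, the proportion with an efficient twist then lies between $2^{-d}$ and $1-2^{-d}$. It is at least one half if the complement is convex, and exactly one half if the complement is a convex polytope. A finite mixture of twists is efficient for a proportion of at least $(d+1)2^{-d}$, and at least $3/4$ if the complement is convex. The two general lower bounds are the first cases of a binomial bound on the number of directions in which the twist must be randomized. The general bounds are sharp in every such family. Local versions hold for events with unbounded complement.

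*2020 Mathematics Subject Classification:* Primary 65C05; secondary 60F10, 28A75.

*Keywords and Phrases:* Rare event simulation, importance sampling, asymptotic efficiency, exponential twisting, mixtures, Steiner formula.

## 1. Introduction

Suppose that we want to estimate the probability that a sample mean falls in a set $A$ which does not contain its expectation. This probability is exponentially small, so direct simulation needs exponentially many runs. The usual remedy is to sample from an *exponentially twisted* distribution centred at the most likely point of $A$. The twist is *asymptotically efficient* if subexponentially many runs then give a prescribed relative error.

Sadowsky and Bucklew (1990) show that this works if $A$ has a dominating point, as convex sets do. They treat finite unions of such sets by mixing finitely many twists. Glasserman and Wang (1997) show that for non-convex $A$ a single twist can be worse than direct simulation. Sadowsky (1996) gives general conditions for efficiency, Dieker and Mandjes (2005) sharpen them to an exact criterion, and Guyader and Touchette (2020) treat general changes of measure.

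All these criteria concern one model at a time. Dieker and Mandjes observe that a twist can be efficient without a dominating point, and they illustrate one efficient and one inefficient case. This raises the question of which case is typical. Are the counterexamples exceptional, or is efficiency without a dominating point a coincidence?

We answer this question by fixing the event and letting the model run through the exponential family generated by twisting. For Gaussian noise, this means choosing the drift uniformly at random. The results are easiest to state for *exit events*. These are sets that are the closure of their interior and whose complement is non-empty and relatively compact in the set of attainable means. Under the smoothness condition in Assumption 1(i), the models under which $A$ is rare admit an efficient sampler in the following proportions.

| Exit event $A\subset\mathbb R^d$ | Single twist | Finite mixture |
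|---|---|---|
| arbitrary | between $2^{-d}$ and $1-2^{-d}$ | at least $(d+1)2^{-d}$ |
| complement of a convex set | at least $1/2$ | at least $3/4$ |
| finite union of closed convex sets | at most $1/2$ | $1$ (known) |
| complement of a convex polytope | exactly $1/2$ | $1$ (known) |

No entry depends on the underlying distribution, and the boundary of $A$ need not be smooth. Exit events never have a dominating point, so the classical guarantee covers none of the models counted in the middle column.

We prove more than the table shows. If efficiency is required of the $r$th moment, the proportion for a single twist is a polynomial in $1/r$ of degree at most $d$, and we determine the closure of the set of polynomials that occur. We also grade the remaining models by the number of directions in which the twist must be randomized. This grade is stochastically dominated by a binomial variable, and by a geometric variable when the complement of $A$ is convex.

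The proofs rest on one observation. The models with a common most likely point form straight rays in the natural parameter, and a twist is efficient precisely on the first half of each ray. It remains to find out how Lebesgue measure is spread along the rays.

Section 2 contains the preliminaries. Section 3 establishes the bounds, compares them with earlier work and proves sharpness. Section 4 applies them to level crossing, and Section 5 discusses their scope.

## 2. Preliminaries

This section introduces the models, the samplers and the rays. We use Dembo and Zeitouni (1998) for large deviations and Rockafellar (1970) for convex duality. The Lebesgue measure of a set $S$ is written $|S|$.

### 2.1 Models and events

Let $\{\nu_n\}$ be probability measures on $\mathbb R^d$, and set
$$\Lambda_n(\theta):=\frac1n\log\int e^{n\langle\theta,x\rangle}\nu_n(dx),\qquad \nu_n^\theta(dx):=e^{n\langle\theta,x\rangle-n\Lambda_n(\theta)}\nu_n(dx).$$
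We call $\theta\in\mathbb R^d$ a *model*. Twisting the model $\theta$ by $\xi$ gives the model $\theta+\xi$. With $\Lambda:=\lim_n\Lambda_n$, define
$$\ell_\theta(x):=\langle\theta,x\rangle-\Lambda(\theta),\qquad I:=\sup_\theta\ell_\theta,\qquad I_\theta:=I-\ell_\theta,\qquad M:=\nabla\Lambda(\mathbb R^d).$$

**Assumption 1** *Assume that*

*(i) the $\Lambda_n$ are finite and converge pointwise to a finite $C^2$ function $\Lambda$ with positive definite Hessian,*

*(ii) the event $A\subset\mathbb R^d$ is the closure of its interior and meets $M$,*

*(iii) for every $\theta$, the set $\Gamma(\theta)$ of minimizers of $I_\theta$ over $A$ lies in $M$.*

Part (i) holds for means of i.i.d. vectors with a finite moment generating function and a non-singular covariance matrix. By the Gärtner–Ellis theorem, it implies that $\{\nu_n^\theta\}$ satisfies the large deviation principle with good rate function $I_\theta$. This function grows superlinearly and vanishes only at the mean $\nabla\Lambda(\theta)$. The set $M$ is the interior of $\{I<\infty\}$. On $M$ the function $I$ is $C^2$, and $\nabla I$ is the inverse of $\nabla\Lambda$.

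The elements of $\Gamma(\theta)$ are the *most likely points*. We call $\theta$ *rare* if $\nabla\Lambda(\theta)\notin A$, in which case $\Gamma(\theta)\subset\partial A$. Part (iii) is therefore automatic if $M=\mathbb R^d$ or if $A$ is an exit event. We write
$$\Delta_\theta(x):=I_\theta(x)-\min_A I_\theta .$$
Assumption 1 is in force throughout.

### 2.2 Asymptotic efficiency

Fix $r>1$ and put $r':=r/(r-1)$. Following Sadowsky (1996), we call sampling distributions $\{\lambda_n\}$ *$r$-efficient* for the rare model $\theta$ if
$$\limsup_{n\to\infty}\frac1n\log\int_A\Big(\frac{d\nu_n^\theta}{d\lambda_n}\Big)^r d\lambda_n\le -r\min_A I_\theta .$$
Since $A$ is an $I_\theta$-continuity set, the case $r=2$ is asymptotic efficiency.

A *mixture* is a sampler $\lambda_n=\int\nu_n^\zeta\,\pi(d\zeta)$, where the probability measure $\pi$ does not depend on $n$ and has compact support $Z$. Its *rank* is the least $k$ such that all but finitely many points of $Z$ lie in one $k$-dimensional affine subspace. The mixtures of rank zero are the finite ones.

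**Definition 1** *The* grade *$K_r(\theta)$ of a rare model is $0$ if a single twist is $r$-efficient. Otherwise it is one plus the least rank of an $r$-efficient mixture, and $\infty$ if there is none.*

Thus $K_r\le1$ means that some finite mixture is $r$-efficient. The next lemma is the Varadhan argument of Dieker and Mandjes (2005), applied to mixtures.

**Lemma 1** *A mixture is $r$-efficient for $\theta$ if*
$$\min_{\zeta\in Z}I_\zeta(x)\le r'\Delta_\theta(x)\tag{2.1}$$
*for all $x\in A$, and only if (2.1) holds for all $x\in A\cap M$.*

**Proof.** Put $m:=\max_{\zeta\in Z}\ell_\zeta$. The convex functions $\Lambda_n$ converge uniformly on $Z$. Balls of a fixed radius centred in $Z$ have $\pi$-measure bounded away from zero. Hence, for any $\delta>0$, all large $n$ and all $x$,
$$m(x)-\delta(1+|x|)\le\frac1n\log\frac{d\lambda_n}{d\nu_n}(x)\le m(x)+\delta .$$
The $r$th moment equals $\int_A(d\nu^\theta_n/d\nu_n)^r(d\lambda_n/d\nu_n)^{1-r}d\nu_n$. Varadhan's upper and lower bounds apply to continuous functions of linear growth, because $\Lambda$ is finite. We apply them and let $\delta\to0$, using the superlinearity of $I$.

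With $f:=r\ell_\theta-(r-1)m$, the upper exponential rate of the moment is at most $\sup_A[f-I]$. The lower rate is at least $\sup_{A^o}[f-I]$, which is at least $\sup_{A\cap M}[f-I]$ by Assumption 1(ii). Finally, $f-I=(r-1)\min_Z I_\zeta-rI_\theta$ wherever $I$ is finite. □

### 2.3 Rays

Let $\theta$ be rare and $\gamma\in\Gamma(\theta)$. Put
$$\eta:=\nabla I(\gamma),\qquad T_s\theta:=\eta+s(\theta-\eta)\quad(s\ge0).$$
The large deviation twist samples from the model $\eta$. Wherever $I(x)<\infty$,
$$I_{T_s\theta}(x)-I_{T_s\theta}(\gamma)=s\Delta_\theta(x)+(1-s)I_\eta(x)=I_\eta(x)+s\langle\eta-\theta,x-\gamma\rangle .\tag{2.2}$$
This expression is affine in $s$, and it is positive at $s=0$ when $x\ne\gamma$. So the $s\ge0$ with $\gamma\in\Gamma(T_s\theta)$ form a closed interval from $0$ to some $s^*\in[1,\infty]$. Moreover, $\Gamma(T_s\theta)=\{\gamma\}$ for $s<s^*$. Define
$$U(\theta):=1/s^*\in[0,1].$$
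If $\theta$ has several most likely points, then $U(\theta)=1$ for each choice of $\gamma$. If it has only one, we write $\gamma(\theta)$ and $\eta(\theta)$.

For $0<s<s^*$ the model $T_s\theta$ is rare, has the same $\eta$, and satisfies $U(T_s\theta)=sU(\theta)$. By (2.2), $U(\theta)=0$ if and only if $\gamma$ is a *dominating point*, meaning that $\langle\eta-\theta,x-\gamma\rangle\ge0$ on $A\cap\{I<\infty\}$.

**Lemma 2** *A rare model has an $r$-efficient twist if and only if $U(\theta)\le1/r$.*

**Proof.** For $Z=\{\zeta\}$, condition (2.1) at $x=\gamma$ forces $\zeta=\eta$. By (2.2), the condition then says that $\gamma$ minimizes $I_{T_r\theta}$. By Assumption 1(iii), it does not matter whether we minimize over $A$ or over $A\cap M$. □

The function $U$ is Borel. Indeed, for $0<t<1$, a rare $\theta$ has $U(\theta)\le t$ if and only if $\nabla\Lambda(\eta)\in\Gamma(\eta+(\theta-\eta)/t)$ for some $\eta$. Since $\Gamma$ has a closed graph, this condition defines a $\sigma$-compact set.

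Let $N$ be the set of rare models with $0<U<1$. We show below that $\{U=1\}$ is a null set. Up to a null set, $N$ therefore consists of the models without a dominating point. The *ray* of $\theta\in N$ is the segment of models
$$\theta_u:=T_{u/U(\theta)}\theta,\qquad 0<u<1,$$
and $U(\theta_u)=u$.

**Definition 2** *A Borel set $S\subset N$ is* saturated *if it contains the ray of each of its points and $0<|S|<\infty$. Normalized Lebesgue measure on $S$ is denoted by $\mathbb P_S$.*

For an exit event, the rare models form the bounded set $\nabla I(A^c)$, so $U$ never vanishes. Then $N$ itself is saturated, and **$\mathbb P_N$ is the uniform distribution on all rare models**. For any other event with $|N|>0$, the rays contained in a large ball form a saturated set, and these sets exhaust $N$.

## 3. How often twisting is efficient

We first describe Lebesgue measure along the rays. The general bounds follow in Subsection 3.2 and are compared with earlier work in Subsection 3.3. Subsection 3.4 improves them under convexity assumptions, and Subsection 3.5 shows that they cannot be improved in general.

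### 3.1 Lebesgue measure along the rays

The function $\phi(\theta):=\max_{x\in A}[\langle\theta,x\rangle-I(x)]$ is finite and convex, and $\Gamma(\theta)\subset\partial\phi(\theta)$. We apply Alexandrov's theorem [Theorem 14.25 of Villani (2009)]. For almost every $\theta$, it shows that $\gamma$ is unique and gives a positive semidefinite matrix $H$ such that, as $v\to0$,
$$\phi(\theta+v)=\phi(\theta)+\langle\gamma,v\rangle+\tfrac12\langle v,Hv\rangle+o(|v|^2),\qquad \sup_{x\in\Gamma(\theta+v)}|x-\gamma-Hv|=o(|v|).\tag{3.1}$$
Let $D$ be a Borel set of rare models, of full measure among them, on which this holds. Since $\Delta_\theta(x)=\phi(\theta)-\langle\theta,x\rangle+I(x)$, we have for $\theta\in D$ and $x\in A$
$$\Delta_\theta(x)\ge\langle v,x-\gamma\rangle-\tfrac12\langle v,Hv\rangle+o(|v|^2),\tag{3.2}$$
with equality if $x\in\Gamma(\theta+v)$. The error term does not depend on $x$.

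Put $G:=\nabla^2I(\gamma)$. The derivative of $\eta(\cdot)$ at $\theta$ is $GH$, which is similar to $G^{1/2}HG^{1/2}$. It annihilates $\theta-\eta$, because $\eta(T_s\theta)$ is constant for $s\le1$. Its eigenvalues can therefore be ordered as
$$\kappa_1\ge\dots\ge\kappa_{d-1}\ge\kappa_d=0 .$$

**Lemma 3** *Let $\theta\in D$ and $1\le k\le d$. If $\kappa_k<r'$, then $K_r(\theta)\le k$. If $\kappa_k>r'$, then $K_r(\theta)>k$.*

**Proof.** After a linear change of $x$ and the dual change of $\theta$, we may assume that $G$ is the identity. The $\kappa_i$ are then the eigenvalues of $H$. Taylor expansion of $I$ and $\Lambda$ gives
$$I_{\eta+w}(\gamma+h)=\tfrac12|h-w|^2+o(|h|^2+|w|^2).\tag{3.3}$$

*The case $\kappa_k<r'$.* Let $W$ be spanned by the first $k-1$ eigenvectors of $H$, and let $P$ be the orthogonal projection onto $W$. Include $\{\eta+w:w\in W,\ |w|\le1\}$ in $Z$. Choose $\epsilon>0$ with $\kappa_k+\epsilon<r'$. For $x=\gamma+h\in A$, we use (3.2) with $v=(H+\epsilon)^{-1}h$ and obtain
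$$r'\Delta_\theta(x)-I_{\eta+Ph}(x)\ge\tfrac12\big[r'\langle h,(H+\epsilon)^{-1}h\rangle-|h-Ph|^2\big]+o(|h|^2).$$
The form in brackets is positive definite. Hence (2.1) holds on $A\cap O$ for some open neighbourhood $O$ of $\gamma$.

By (2.2), the choice $\zeta=\eta$ gives (2.1) on $A\setminus O$, except possibly on the compact set
$$C:=\{x\in A\setminus O:\ I_{T_r\theta}(x)\le I_{T_r\theta}(\gamma)\}.$$
For $x\in C$ we have $\Delta_\theta(x)>0$ and $\inf_\zeta I_\zeta(x)=0$, so $I_\zeta(x)<r'\Delta_\theta(x)$ for some $\zeta$. This says that $(r'-1)I$ exceeds a certain affine function at $x$. By lower semicontinuity, the same $\zeta$ gives (2.1) near $x$. Finitely many additional points in $Z$ therefore take care of $C$, and the rank is at most $k-1$.

*The case $\kappa_k>r'$.* Suppose that a mixture of rank at most $k-1$ is $r$-efficient. Condition (2.1) at $\gamma$ gives $\eta\in Z$. Near $\eta$, the set $Z$ lies in $\eta+W$ for a subspace $W$ of dimension at most $k-1$. Choose $v\neq0$ in the span of the first $k$ eigenvectors with $Hv\perp W$.

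Take $x_\epsilon\in\Gamma(\theta+\epsilon v)$. By (3.1) and (3.2),
$$x_\epsilon=\gamma+\epsilon Hv+o(\epsilon),\qquad \Delta_\theta(x_\epsilon)=\tfrac12\epsilon^2\langle v,Hv\rangle+o(\epsilon^2).\tag{3.4}$$
The minimizers of $I_\zeta(x_\epsilon)$ over the compact set $Z$ tend to $\eta$, since $I_\zeta(\gamma)=0$ only for $\zeta=\eta$. So (3.3) gives
$$\min_{\zeta\in Z}I_\zeta(x_\epsilon)\ge\tfrac12\epsilon^2|Hv|^2+o(\epsilon^2).$$
As $|Hv|^2>r'\langle v,Hv\rangle$ and $x_\epsilon\in A\cap M$, this contradicts Lemma 1. □

For $\theta\in N\cap D$, define
$$g_i(u):=\kappa_i+(1-\kappa_i)\frac{u}{U(\theta)},\qquad q_\theta(u):=\prod_{i=1}^{d-1}g_i(u).$$
Lemmas 2 and 3 with $r=1/U(\theta)$ show that $\kappa_1\le1/(1-U(\theta))$. Hence
$$g_i(0)\ge0,\qquad g_i(1)\ge0,\qquad g_i(U(\theta))=1.\tag{3.5}$$
In particular, $q_\theta>0$ on $(0,1)$. The next proposition identifies $q_\theta$ as the density of Lebesgue measure along the ray.

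**Proposition 1** *The set $\{U=1\}$ is null. For every Borel function $F\ge0$,*
$$\int_NF(\theta)\,d\theta=\int_N\int_0^1F(\theta_u)\,q_\theta(u)\,du\,d\theta .\tag{3.6}$$

**Proof.** We use the area formula in the following form [Federer (1969), 3.1.8 and 3.2.5]. Let $T$ be injective on a Borel set $E$. Suppose that, at every $\theta\in E$, we have $|T\theta'-T\theta|=O(|\theta'-\theta|)$ as $\theta'\to\theta$ in $E$. If $T$ has derivative $DT$ along $E$ almost everywhere, then
$$\int_{T(E)}F=\int_E(F\circ T)\,|\det DT|.$$

The map $\eta(\cdot)$, and hence $T_s$, satisfies the pointwise Lipschitz condition on $D$ by (3.1). It also does so at every $\theta\in N$. Indeed, for $x\in\Gamma(\theta+v)$, identity (2.2) with $s=1/U(\theta)$ and the optimality of $x$ give
$$(1-U(\theta))\,I_\eta(x)\le\Delta_\theta(x)\le\langle v,x-\gamma\rangle .$$
By convexity, $I_\eta(\gamma+h)\ge c\min(|h|^2,|h|)$ for some $c>0$. Thus $|x-\gamma|=O(|v|)$.

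On $D$ we have
$$\det DT_s=s\prod_{i=1}^{d-1}\big(s+(1-s)\kappa_i\big).$$
Let $E:=D\cap\{U=1\}$ and $0<s<1$. Then $T_s$ maps $E$ injectively into $\{U=s\}$, with Jacobian at least $s^d$. Uncountably many disjoint sets cannot all have positive measure, so $|E|=0$.

For every $s>0$, the map $T_s$ is a bijection from $N\cap\{U<1/s\}$ onto $N\cap\{U<s\}$. Its Jacobian is $s\,q_\theta(sU(\theta))$. After substituting $u=sU(\theta)$, the right-hand side of (3.6) becomes
$$\int_0^\infty\!\int_{N\cap\{U<1/s\}}F(T_s\theta)\frac{U(\theta)}{s}\det DT_s(\theta)\,d\theta\,ds=\int_0^\infty\!\int_{N\cap\{U<s\}}F(\theta)\frac{U(\theta)}{s^2}\,d\theta\,ds .$$
The claim follows from $\int_U^\infty Us^{-2}ds=1$. □

For saturated $S$, we may replace $N$ by $S$ on both sides of (3.6).

### 3.2 Single twists and mixtures

We write $\mathrm{Bin}(d,t)$ for a binomial random variable.

**Theorem 1** *Let Assumption 1 hold and let $S$ be saturated. There is a probability vector $(w_1,\dots,w_d)$ such that, for all $r>1$ and $t=1/r$,*
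$$\mathbb P_S(K_r=0)=\sum_{j=1}^dw_j\,P(\mathrm{Bin}(d,t)\ge j).\tag{3.7}$$
*In particular, $t^d\le\mathbb P_S(K_r=0)\le1-(1-t)^d$.*

**Proof.** Write $g_i(u)=g_i(0)(1-u)+g_i(1)u$. By (3.5), $q_\theta$ is a non-negative combination of the functions $u^{j-1}(1-u)^{d-j}$, $1\le j\le d$. By (3.6), so is the density of $U$ under $\mathbb P_S$.

After normalization, $u^{j-1}(1-u)^{d-j}$ is the density of the $j$th smallest of $d$ independent uniform variables. Its distribution function is $P(\mathrm{Bin}(d,t)\ge j)$. Now apply Lemma 2. □

The lower bound is the first of a sequence of inequalities.

**Theorem 2** *Let Assumption 1 hold and let $S$ be saturated. For $r>1$ and $0\le k\le d$,*
$$\mathbb P_S(K_r\le k)\ge P\big(\mathrm{Bin}(d,1-1/r)\le k\big).\tag{3.8}$$
*In particular, a finite mixture is asymptotically efficient for a proportion of at least $(d+1)2^{-d}$ of the models in $S$.*

**Proof.** The case $k=0$ is in Theorem 1, and $k=d$ follows from Lemma 3. Let $1\le k<d$ and $t=1/r$.

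We first follow the eigenvalues along a ray. Let $\theta$ and $T_s\theta$ lie in $D$, where $0<s<1$. Denote the derivatives of $\eta(\cdot)$ at these points by $R$ and $\tilde R$. Any $x\in\Gamma(\theta+v)$ is also a most likely point of the model
$$s(\theta+v)+(1-s)\nabla I(x)=T_s\theta+(s+(1-s)R)v+o(|v|).$$
Applying (3.1) at both points gives $R=\tilde R\,(s+(1-s)R)$. So each eigenvalue $\kappa$ becomes $\kappa/(s+(1-s)\kappa)$. This map is increasing, and its inverse is obtained by replacing $s$ with $1/s$. Consequently,
$$\kappa_i(\theta_u)=\kappa_i(\theta)/g_i(u)\qquad\text{whenever }\theta,\theta_u\in N\cap D .$$

Let $f_i$ be the zero of $g_i$ if $\kappa_i(\theta)>1$, and let $f_i:=\infty$ otherwise. Then $1\le f_1\le f_2\le\cdots$. Since $rg_k(u)-(r-1)\kappa_k(\theta)=g_k(ru)$, we have $\kappa_k(\theta_u)<r'$ for $u<tf_k$, and $\kappa_k(\theta_u)>r'$ for $u>tf_k$.

By (3.6), the set $N\cap\{\kappa_k=r'\}$ is null, and $\theta_u\in D$ for almost all $(\theta,u)$. Lemma 3 now shows that $S\cap\{K_r\le k\}$ is measurable, with
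$$|S\cap\{K_r\le k\}|=\int_S\int_0^{\min(1,tf_k)}q_\theta(u)\,du\,d\theta .\tag{3.9}$$

It suffices to bound the ratio of the inner integral to $\int_0^1q_\theta$. The ratio is one if $f_k=\infty$. Otherwise put $q^*(u):=u^{d-1-k}(f_k-u)^k$. On $(0,1)$,
$$\frac{q_\theta(u)}{q^*(u)}=\text{const}\cdot\prod_{i\le k}\frac{f_i-u}{f_k-u}\ \prod_{k<i<d}\frac{g_i(u)}u .$$
Every factor is positive and non-increasing, because $f_i\le f_k$ for $i\le k$ and $g_i(0)\ge0$. Hence $q_\theta\mathbf 1_{(0,1)}/q^*$ is non-increasing on $(0,f_k)$. The ratio we need is therefore at least
$$\frac{\int_0^{tf_k}q^*}{\int_0^{f_k}q^*}=P(\mathrm{Bin}(d,t)\ge d-k),$$
which is the right-hand side of (3.8). □

### 3.3 Relation with earlier results

For $r=2$, Lemma 2 restates Corollary 1 of Dieker and Mandjes (2005). The rays are known in the theory of Bregman projections; see Proposition 3.2 of Bauschke et al. (2009).

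For Gaussian noise and smooth boundaries, the condition $\kappa_1<2$ in Lemma 3 is the curvature condition in Assumption 2.3 of Li et al. (2026). Adapting a sampler in the directions of largest curvature is an idea of Tong and Stadler (2023). Continuous mixtures of twists are analysed by Chan and Lai (2007), and small finite mixtures by Song and Fellouris (2025). These works treat a given model. To our knowledge, the proportion of models for which such conditions hold has not been studied.

In the Gaussian case, $\eta(\cdot)$ is the Euclidean projection onto $A$. Proposition 1 is then a form of the Steiner formula for closed sets of Stachó (1979) and Hug, Last and Weil (2004), which Hug and Santilli (2022) extend to other norms. In general, $I_\theta(x)$ is neither symmetric nor a function of a difference, so those results do not apply. The formula survives because $GH$ has real non-negative eigenvalues.

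### 3.4 Convexity considerations

Convexity of the complement gives bounds that are free of the dimension. Convexity of the pieces of $A$ gives a bound in the opposite direction.

**Theorem 3** *Let Assumption 1 hold, let $S$ be saturated, and let $r>1$.*

*(a) If $A^c$ is convex, then $\mathbb P_S(K_r>k)\le(1-1/r)^{k+1}$ for all integers $k\ge0$.*

*(b) If $A$ is a finite union of closed convex sets, then $\mathbb P_S(K_r=0)\le1/r$ and $\mathbb P_S(K_r\le1)=1$.*

*(c) If $A$ is a finite union of closed half-spaces, then $\mathbb P_S(K_r=0)=1/r$.*

**Proof.** Put $t=1/r$. Fix $\theta\in S\cap D$ and use the coordinates of Lemma 3.

(a) A supporting hyperplane $\gamma+L$ of $A^c$ lies in $A$. Since $\gamma$ minimizes $I_\theta$ on this hyperplane, $\eta-\theta\perp L$. Hence $\Delta_\theta(\gamma+h)=\frac12|h|^2+o(|h|^2)$ for $h\in L$. Taking $v=h$ in (3.2) yields $\langle h,Hh\rangle\ge|h|^2$ on $L$, so $\kappa_{d-1}\ge1$ if $d\ge2$.

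All factors $g_i$ of $q_\theta$ are therefore non-increasing. This gives $\mathbb P_S(U\le t)\ge t$, which is the case $k=0$. For $1\le k<d$, repeat the comparison after (3.9) with $q^*(u)=(f_k-u)^k$. The resulting lower bound is $1-(1-t)^{k+1}$. For $k\ge d$, use Lemma 3.

(b) Every $x\in A$ close enough to $\gamma$ lies in a convex piece that contains $\gamma$. Hence $\langle\eta-\theta,x-\gamma\rangle\ge0$, that is, $\Delta_\theta(x)\ge I_\eta(x)$. The expansions (3.4) hold for every $v$, and they give $\langle v,Hv\rangle\ge|Hv|^2$. Thus $\kappa_1\le1$. So $q_\theta$ is non-decreasing, which proves the first claim, and Lemma 3 proves the second.

(c) Both (a) and (b) apply. □

**Remark.** In (c), the rays from one face are parallel in the natural parameter, so the claim can also be seen from Fubini's theorem.

The bound in (a) is attained for each $k<d$. Take standard Gaussian noise and $A=\{(y,z):|y|\ge1\}$ with $y\in\mathbb R^{k+1}$, and let $S=\{0<|y|<1,\ |z|<1\}$. Then $U=1-|y|$, and the first $k$ eigenvalues equal $1/|y|$. Hence, almost everywhere, $K_r>k$ if and only if $|y|<1-1/r$. □

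We also obtain a converse to the classical result for convex sets.

**Corollary 1** *Under Assumption 1, almost every rare model has an asymptotically efficient twist if and only if $A\cap M$ is convex.*

**Proof.** If $A\cap M$ is convex, then $\langle\eta-\theta,x-\gamma\rangle\ge0$ on this set. So $U=0$, by (2.2) and Assumption 1(iii).

Conversely, let $U\le1/2$ almost everywhere. Then (3.6) forces $|N|=0$, so $U=0$ almost everywhere. The mean of a model with $U=0$ lies outside the convex hull $C$ of $A\cap M$. Hence $C\setminus A$ is null. It is also relatively open in a convex set with non-empty interior, so it is empty. □

If $A\subset M$ and *every* rare model has an efficient twist, convexity already follows from Theorem 4.7 of Bauschke et al. (2009). That theorem uses uniqueness of the most likely point for every model. It cannot give Corollary 1, since uniqueness holds almost everywhere for any event.

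### 3.5 Extremal examples

We now show that Theorem 1 describes all possibilities up to closure, and that each inequality in Theorem 2 is sharp.

**Theorem 4** *Let Assumption 1(i) hold and let $\epsilon>0$.*

*(a) For every probability vector $w$, there is an exit event whose weights in (3.7), with $S=N$, are within $\epsilon$ of $w$. The vector $(1,0,\dots,0)$ is attained exactly.*

*(b) For every $0\le k<d$, there is an exit event for which the two sides of (3.8), with $S=N$, differ by at most $\epsilon$ for all $r>1$.*

The complement of the event will be a ball studded with much smaller balls, whose seams are studded with still smaller ones, and so on. In the Euclidean case, the simplices below are those in Edelsbrunner's (1995) decomposition of a union of balls. The first round of studding was suggested by the packings of Sethna and Kléman (1982).

**Proof.** An *$I$-ball* is a set $B=\{I_c<\rho\}$ with closure in $M$. Its centre is $\nabla\Lambda(c)$, and $B=\{I<l\}$ for an affine function $l$ with gradient $c$. For small $\rho$ it lies between two concentric Euclidean balls with radii of order $\sqrt\rho$, locally uniformly in the centre.

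We consider exit events whose complement is a finite union of $I$-balls. A model $\theta$ has *type $j$* if there are a point $\gamma$ and $j$ of these balls, $B_i=\{I<l_i\}$ with gradients $c_i$, such that:

1. $\gamma$ lies in $\Sigma:=\bigcap_{i\le j}\partial B_i$ and outside the closures of the other balls;
2. $\Sigma\cap A$ contains a second point;
3. with $\eta=\nabla I(\gamma)$, the vectors $c_i-\eta$ are linearly independent, and $\theta=a_0\eta+\sum_{i=1}^ja_ic_i$ with positive weights summing to one.

Let $S_j$ be the set of models of type $j$.

*Step 1: properties of $S_j$.* Let $x\in\Sigma$ and $\zeta=a_0\nabla I(x)+\sum_ia_ic_i$, with real weights summing to one. On $\{I<\infty\}$,
$$I_\zeta-I_\zeta(x)=a_0I_{\nabla I(x)}+\sum_ia_i(I-l_i).\tag{3.10}$$
Indeed, each side vanishes at $x$ and equals $I$ minus an affine function with gradient $\zeta$. The same identity holds for any collection of balls with $x$ on their boundaries.

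If $x\in A$ and the weights are non-negative, (3.10) shows that $x\in\Gamma(\zeta)$, and that $x$ is the only most likely point when $a_0>0$. When $a_0=0$ there are at least two, by property 2. So a model of type $j$ has $U=1-a_0$, and its whole ray has type $j$.

Near $\gamma$, the set $\Sigma$ is a $(d-j)$-dimensional manifold contained in $A$. Let $L$ be its tangent space. The derivative of $(x,a)\mapsto\zeta$ maps $h\in L$ to $a_0Gh$, and it maps the variations of $a$ onto $\operatorname{span}(c_i-\eta)=L^\perp$. It is invertible, because $GL\cap L^\perp=\{0\}$.

Hence $S_j$ is open, and $\gamma$ and $a$ are locally $C^1$ functions of $\theta$. The derivative of $\eta(\cdot)$ is multiplication by $1/a_0$ on $GL$ and zero on $L^\perp$. Thus, on $S_j\cap D$,
$$\kappa_i=\frac1{1-U}\ \ (i\le d-j),\qquad \kappa_i=0\ \ (i>d-j),\qquad q_\theta(u)\propto u^{j-1}(1-u)^{d-j}.\tag{3.11}$$

*Step 2: raising the type.* Let $j<d$, let $E\subset S_j$ be compact, and put $Y:=\gamma(E)$. Remove from $A$ finitely many new $I$-balls with centres in $Y$, disjoint closures and diameters below $\delta$. We claim that, for small $\delta$, the result $A'$ is an exit event. We also claim that almost every $\theta\in E$ with $\gamma(\theta)$ in a new ball has type $j+1$ for $A'$. All estimates below are uniform on $E$ by compactness.

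Let $\gamma=\gamma(\theta)$ lie in the new ball $B=\{I<l\}$, with gradient $c$. For small $\delta$, the set $\overline B$ misses the closures of all old balls other than $B_1,\dots,B_j$. Also, $\Sigma$ contains an arc through $\gamma$ with both ends outside $\overline B$. Hence $\Sigma\cap\partial B$ has at least two points, and it lies in $A'$.

At any $x\in\partial B$, the gradients of the active constraints are linearly independent. For the old constraints this follows by continuity. If $c-\nabla I(x)$ were a combination of their gradients, (3.10) would make $I-l$ a multiple of $I_{\nabla I(x)}$ on $\Sigma$. This is impossible, since $I-l$ takes both signs on the arc. The independence shows that $A'$ is the closure of its interior near $\partial B$. Away from the new balls, $A'$ agrees with $A$.

Now let $x$ minimize $I_\eta$ over $\Sigma\cap\partial B$, and put $\eta':=\nabla I(x)$. The Lagrange conditions give
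$$\eta=\beta_0\eta'+\beta c+\sum_{i=1}^j\beta_ic_i,$$
with coefficients summing to one. By (3.10),
$$I_\eta-I_\eta(x)=\beta_0I_{\eta'}+\beta(I-l)+\sum_{i=1}^j\beta_i(I-l_i).$$
Evaluating at a second point of $\Sigma\cap\partial B$ gives $\beta_0\ge0$. Evaluating at $\gamma$ then gives $\beta>0$.

Put $b:=\sum_{i=1}^j|\beta_i|$, so that $\beta\le1+b$. From
$$\sum_{i=1}^j\beta_i(c_i-\eta')=(\eta-\eta')-\beta(c-\eta')$$
and linear independence, we get $b\le O(\delta)(2+b)$. Hence $b=O(\delta)$. Therefore all weights in
$$\theta=a_0\beta_0\eta'+a_0\beta c+\sum_{i=1}^j(a_i+a_0\beta_i)c_i$$
are positive unless $\beta_0=0$. In that case $\theta$ lies in the affine hull of $j+1\le d$ of the finitely many gradients, which is a null set. Otherwise $\theta$ has type $j+1$, with most likely point $x$.

*Step 3: choosing the new balls.* Let $\mu$ be the image under $\gamma(\cdot)$ of Lebesgue measure on $E$. We show that the new balls can cover all but an arbitrarily small part of $\mu$.

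Take an open set $O$ and a fine cubic grid. Each cube that meets $Y$ lies in an $I$-ball centred in $Y$, with $\mu$-null boundary and diameter at most a fixed multiple of the mesh. For a small mesh, those balls whose closures lie in $O$ cover at least half of $\mu(O)$. Colouring the grid periodically splits them into a bounded number of families, each with disjoint closures. One family therefore covers a fixed fraction of $\mu(O)$. Start from $O=\mathbb R^d$, delete the closures of the chosen family from $O$, and repeat finitely often.

The set $Y$ is compact and null. So the volume of the models that become rare tends to zero with $\delta$.

*Step 4: conclusion.* If $A^c$ is a single $I$-ball $B$ with gradient $c$, every rare model other than $c$ has type 1. Indeed, the half-line from $c$ through such a model meets $\nabla I(\partial B)$ beyond it. By (3.11), the weights are $(1,0,\dots,0)$.

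Apply Steps 2 and 3 a total of $j-1$ times, each time with $E$ nearly exhausting the current type. The complement stays in an arbitrarily small neighbourhood of $\overline B$. Both $S_j$ and the set of rare models differ from $\nabla I(B)$ by arbitrarily small volume.

For (a), start from small $I$-balls with disjoint closures, one for each $j$ with $w_j>0$. Choose them so that their images under $\nabla I$ have volumes proportional to $w_j$, and raise the $j$th ball to type $j$. The claim follows from (3.11).

For (b), raise one ball to type $d-k$. By (3.11) and Lemmas 2 and 3, the conditions $K_r\le k$ and $U\le1/r$ agree almost everywhere on $S_{d-k}$. On that set, they have probability $P(\mathrm{Bin}(d,1/r)\ge d-k)$. □

## 4. Application: level-crossing probabilities

Consider a random walk that is inspected at the ends of $d$ periods of $n$ steps each. Let the step distribution $P_Z$ have a finite logarithmic moment generating function $\Lambda_Z$, and support unbounded in both directions. In the model $\theta$, the steps are independent, and those in period $k$ have the $\theta_k$-twisted distribution. Let $x_k$ be their mean. For finite levels $b_k<e_k$, the event that the walk is found outside the corridor is
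$$A:=\{x:\ x_1+\dots+x_k\notin(b_k,e_k)\text{ for some }k\le d\}.$$

**Proposition 2** *Among the models under which $A$ is rare, a proportion of exactly $1/r$ has an $r$-efficient twist. This holds for every such $P_Z$, every $d$ and every corridor.*

**Proof.** Here $\Lambda(\theta)=\sum_k\Lambda_Z(\theta_k)$ and $M=\mathbb R^d$. The set $A$ is a union of $2d$ closed half-spaces with bounded complement. Apply Theorem 3(c) with $S=N$. □

Thus exactly half of the drift profiles can be simulated efficiently with one twist. Exactly half of those are also 4-efficient, which is the moment relevant to estimating the variance.

**Example.** Take standard Gaussian noise and $A=\{x_1\ge3/2\}\cup\{x_2\ge1\}$, the event for which the computations in Section 3.4 of Dieker and Mandjes (2005) are made. If the mean has distances $a$ and $b$ to the two half-planes, then $U=\min(a,b)/\max(a,b)$. Their model has $U=2/3$, so its twist is $r$-efficient precisely for $r\le3/2$. Every square $0<a,b<\rho$, without its diagonal, is saturated. The failure in their example is therefore shared by exactly half of the models in each such square. □

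## 5. Discussion

Under Assumption 1, if $A\cap M$ is not convex, both outcomes occur on sets of positive measure among the models without a dominating point. Their proportions obey bounds that involve only the dimension. When the complement of the event is convex, Theorem 3(a) shows that the mean grade for $r=2$ is at most one, in any dimension.

The exact constants depend on using Lebesgue measure on the natural parameter. Up to a factor, this is the only locally finite measure that is invariant under twisting. The results say nothing about a prescribed null set of models, such as the constant drift profiles in Section 4 when $d>1$.

We have worked in finite dimensions, on the logarithmic scale, and with mixing measures that do not depend on $n$. The sequential sampler of Sadowsky (1996) and the adaptive schemes of Dupuis and Wang (2004) fall outside this class. We do not know whether similar proportions hold for the sequential sampler.
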